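# A Continuum of Universal Rates in Smoothed Learning from Positive Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In smoothed positive-only learning, the learner sees positive samples and samples from a reference distribution, with respect to which the true distribution is smooth with exponent $q\ge1$. Lee, Mehrotra, and Zampetakis [LMZ26] proved that every VC class is learnable in this model with error $\tilde O(n^{-1/(2q)})$. They asked for the *universal* rates, where the distributions stay fixed as $n$ grows. In realizable supervised learning there are three such rates, and every VC class attains $1/n$.

We show that in the smoothed model no finite list of rates exists. For every $a\in[0,1]$, some class of VC dimension at most three has optimal universal rate $(\log^a n/n)^{1/(q+1)}$. We characterize which of these rates any given class attains, and we place every class in one of five regimes. Our results also have the following consequences.

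1. **Halfspaces** in $\mathbb R^d$ have optimal rate $1/n$ for $d=1$, $n^{-1/(q+1)}$ for $d=2,3$, and $(\log n/n)^{1/(q+1)}$ for $d\ge4$.
2. **The exponent $1/(2q)$** improves to $1/(q+1)$ when $q$ is known. It cannot be improved by a learner that is also near-optimal at $q=1$.

## 1 Introduction

Few classes can be learned from positive samples alone [Nat87, Kiv95]. Lee, Mehrotra, and Zampetakis [LMZ26] overcame this by giving the learner unlabeled samples from a reference distribution $D$. The true distribution $D^\star$ must be *$(\sigma,q)$-smooth* with respect to $D$:
$$D^\star(S)\le \sigma^{-1}D(S)^{1/q}\qquad\text{for every measurable }S .$$
For VC classes, their algorithm has error $\tilde O(n^{-1/(2q)})$.

One might hope that this slow decay comes only from worst-case analysis, in which the hard distribution changes with $n$. The universal model of Bousquet, Hanneke, Moran, van Handel, and Yehudayoff [BHMHY21] fixes the distribution first and lets constants depend on it. Open Problem 4 of [LMZ26] asks for the rates in this model.

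> *How fast can the error of a smoothed positive-only learner decay on a fixed instance?*

**Our Contribution.** We show that the slow decay persists on fixed instances, even for halfplanes, and we identify the structure that governs it. It is an infinite tree that measures the VC dimension of $k$-fold intersections.

**Roadmap.** Section 2 lists the results we cite, and Section 3 gives the model and formal statements. Section 4 proves the characterization. Section 5 constructs the continuum of rates and treats halfspaces.

### 1.1 Our Main Results

**Informal Theorem 1.1 (see Theorem 3.1).** *Every class falls in exactly one row below.*

| Structure of the class | Universal rate |
|---|---|
| no ladder | exponential |
| ladder, no star tree | $1/n$, up to an arbitrarily slowly growing factor |
| star tree, no VCL tree | between $n^{-1/(q+1)}$ and $(\log n/n)^{1/(q+1)}$ |
| VCL tree, universal Glivenko–Cantelli | arbitrarily slow |
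| not universal Glivenko–Cantelli | no consistent learner |

Our main result resolves the third row, with no loss of logarithmic factors.

**Informal Theorem 1.2 (see Theorem 3.2).** *Let $\phi$ grow slowly. A class is learnable at rate $(\phi(n)/n)^{1/(q+1)}$ if and only if it has no infinite tree along which $k$-fold intersections shatter unboundedly more than $k\phi(k)$ points.*

### 1.2 Applications

Every such $\phi$ between a constant and $\log n$ gives the optimal rate of some class of VC dimension at most three (Theorem 5.1). Halfspaces realize both endpoints (Theorem 5.3).

A universal lower bound is also a worst-case lower bound. Hence, at $q=1$, the minimax expected error for halfspaces in $\mathbb R^4$ is $\Omega(\sqrt{\log n/n})$. This bears on Open Problem 3 of [LMZ26]: their exponent is right at $q=1$, and a logarithm is necessary.

### 1.3 Technical Overview

**Lower bounds.** Suppose $k$-fold intersections shatter $v$ points. Give mass $1/n$ to each point of an unknown subset. A learner that rejects unseen points pays about $v/n$. A learner that accepts them accepts about $v/k$ points that a single hypothesis excludes, and smoothness lets us give those points mass about $k^{-1/q}$. We repeat this at infinitely many scales, following a branch of a tree chosen against the learner.

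**Upper bounds.** If no such tree exists, a winning strategy in an infinite game rules out enough label patterns to make the remaining family small. Two obstacles remain.

*Issue I: playing the game requires negative labels.* We try all positions of the game and give them summable budgets of false negatives. A wrong position spends only its budget, and a right one controls the false positives.

*Issue II: uniform convergence loses a logarithm.* We replace the Iterative-Pessimistic-ERM algorithm of [LMZ26] by a randomized version that is stable under adding the test point. We then reject a point only when two independent runs reject it.

### 1.4 Takeaways and Open Problems

Fixing the instance does not remove the cost of missing negative labels. Our characterization has two limits. In the third row it is exact only for rates satisfying a mild regularity condition. In the second row it does not decide the boundary rate $1/n$, where both outcomes occur (Theorem 5.3 and Proposition 5.4).

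**Open Problem.** Which classes with a ladder and no star tree are learnable at rate $1/n$?

### 1.5 Related Work

**Universal rates.** VCL trees, the use of games for pattern avoidance, and lower bounds along a branch come from [BHMHY21]. Agnostic classification has four rates [HM26], while infinitely many are known for regression [AHKKV24]. Our star trees are a one-sided version of those used for active learning in [HKMV24]. Ladders are the infinite elasticity of [MSW91].

**Positive-only learning.** The classes $\mathcal H_{\cap k}$ already appear in the impossibility theorem of [LMZ26]. Later work studies worst-case sample bounds [MB25], proper learning [BMMZ26], and computation with a Gaussian reference [DIKM26]. The trade-off at a single scale resembles the $\Omega(n^{-1/2})$ worst-case bound for PQ learning [GKKM20].

**Techniques.** Our randomized rule is an exponential mechanism [MT07], and agreement of two runs is the idea behind [AHLZ24]. Random set systems with large $k$-fold unions are due to Eisenstat and Angluin [EA07]. We additionally control those unions at every scale. Topological obstructions to consistency are classical; see [DP94].

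## 2 Preliminaries

The domain $X$ is Polish, and $\mathcal H$ is a class of Borel sets. We assume that some countable subclass $\mathcal H_0$ has every member of $\mathcal H$ as the pointwise limit of a sequence. This holds for halfspaces and for all classes on countable domains.

For a set family $\mathcal A$, let $\mathcal A_{\cap k}$ consist of the intersections of $k$ members, with repetition allowed. Put
$$d_k(\mathcal A)=\mathrm{VC}(\mathcal A_{\cap k}).$$
The *pattern* of a set $h$ on $z\in X^m$ is $\{i:z_i\in h\}$. A sequence $(h_i)$ is *independent* if, for every $M\subseteq\mathbb N$, some point lies in exactly those $h_i$ with $i\in M$.

**Fact 2.1 (Sauer's lemma; [BEHW89]).** A family of VC dimension $d$ has at most $\sum_{i\le d}\binom mi\le(m+1)^d$ traces on $m$ points. It satisfies $d_k=O(dk(1+\ln k))$.

**Fact 2.2 ([vH13, Theorem 1.3]).** $\mathcal H$ is universal Glivenko–Cantelli if and only if it contains no independent sequence. In that case, for every distribution $\mu$ and $\eta>0$, the class splits into finitely many parts such that the members of each part agree outside a Borel set of $\mu$-mass at most $\eta$.

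**Fact 2.3 ([BHMHY21, Theorem B.1]).** Consider an infinite alternating game in which the first player moves in Polish spaces and the second in countable sets. Suppose the second player's winning set is Borel and each of her wins is decided after finitely many rounds. Then either the first player has a winning strategy, or the second has a universally measurable one.

**Fact 2.4 ([AHLZ24, Section 2]).** Fix a class of VC dimension $d$ on a finite domain, a target in the class, a distribution $\mu$, and an empirical risk minimizer (ERM). Let $p_x$ be the probability that the ERM errs at $x$ after $n$ labeled samples from $\mu$. Then $\mathbb E_{x\sim\mu}\,p_x^2=O(d/n)$.

Fixing the random seed and applying Jensen's inequality extends Fact 2.4 to randomized ERMs.

**Fact 2.5.** For halfspaces in $\mathbb R^d$, $d_k=\Theta(k)$ if $d\in\{2,3\}$ [BEHW89, DG95], and $d_k=\Theta(k\log k)$ for each fixed $d\ge4$ [CMK19].

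## 3 Learning Model and Main Results

### 3.1 Universal Rates in the Smoothed Model

Fix $\sigma\in(0,1)$ and $q\ge1$. A *$(\sigma,q)$-instance* is a triple $(D,D^\star,h^\star)$ in which $D^\star$ is $(\sigma,q)$-smooth with respect to $D$, and $h^\star$ is a Borel set with
$$D^\star(h^\star)>0,\qquad \inf_{h\in\mathcal H}D^\star(h\triangle h^\star)=0 .$$
The last condition is realizability in the sense of [BHMHY21]. It implies that, almost surely, the labels of any finite sample agree with some $h\in\mathcal H$. Every $(\sigma,1)$-instance is a $(\sigma,q)$-instance.

A learner is a universally measurable, possibly randomized, rule. It receives $n$ samples from each of $P=D^\star(\cdot\mid h^\star)$ and $D$, and outputs a set $\hat H_n$. Write $\mathrm{err}_n=\mathbb E\,D^\star(\hat H_n\triangle h^\star)$.

**Definition 1 (Rates).** A *rate* is a nonincreasing function $R:(0,\infty)\to(0,\infty)$ tending to zero.

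- A learner *has rate $R$* if every instance has constants $C,c>0$ with $\mathrm{err}_n\le CR(cn)$ for all $n$.
- It is *consistent* if $\mathrm{err}_n\to0$ on every instance.
- $R$ is *optimal* if some learner has rate $R$ and none has a rate $R'$ with $\liminf_n R'(n)/R(n)=0$. The hard instance may depend on the learner and on $R'$.

**Definition 2 (Gauges).** A *gauge* is a nondecreasing $\phi:[1,\infty)\to[1,\infty)$ such that $\phi(x)/x$ is nonincreasing and $\phi(x^2)\le C_\phi\,\phi(x)$ for a constant $C_\phi$. Its rate is
$$R_\phi(n)=(\phi(n)/n)^{1/(q+1)},$$
extended as a constant on $(0,1]$.

Gauges grow at most polylogarithmically. Examples are $(1+\ln x)^a$ for $a\in[0,1]$.

**Definition 3 (Trees and ladders).** A *tree* for $\mathcal H$ is an infinite rooted tree with its root at level 1. Each node $u$ carries a finite set $Z_u\subseteq X$ and a nonempty family $\mathcal A_u\subseteq2^{Z_u}$, and has one child for each $A\in\mathcal A_u$. For every finite path $u_1,A_1,\dots,u_t,A_t$ from the root, some $h\in\mathcal H$ must satisfy $h\cap Z_{u_i}=A_i$ for all $i$.

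Let $\Psi:\mathbb N\to[1,\infty]$ with $\Psi(1)<\infty$. The tree has *width $\Psi$* if each node $u$ at each level $t$ satisfies
$$d_k(\mathcal A_u)>t\,\Psi(k)\quad\text{for some }k .$$
A *star tree* has width $\Psi\equiv1$. A *VCL tree* has width $\Psi=(1,\infty,\infty,\dots)$.

A *ladder* is an infinite sequence $x_0,x_1,\dots$ such that, for each $j\ge1$, some $h_j\in\mathcal H$ contains $x_0,\dots,x_{j-1}$ and excludes $x_j$.

### 3.2 Main Results

**Theorem 3.1 (Five Regimes).** *Exactly one of the following holds.*

1. *$\mathcal H$ has no ladder. It is learnable at rate $e^{-n}$.*
2. *$\mathcal H$ has a ladder but no star tree. It is learnable at every rate with $nR(n)\to\infty$, and at no rate with $\liminf nR(n)=0$.*
3. *$\mathcal H$ has a star tree but no VCL tree. It is learnable at rate $((1+\ln n)/n)^{1/(q+1)}$, and at no rate with $\liminf n^{1/(q+1)}R(n)=0$.*
4. *$\mathcal H$ has a VCL tree but no independent sequence. It has a consistent learner, but is not learnable at any rate.*
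5. *$\mathcal H$ has an independent sequence. It has no consistent learner.*

**Theorem 3.2 (Exact Characterization).** *For every gauge $\phi$, the class $\mathcal H$ is learnable at rate $R_\phi$ if and only if it has no tree of width $k\phi(k)$.*

**Theorem 3.3 (The Price of Not Knowing $q$).** *Let $\mathcal H$ have a star tree. If one learner has rate $n^{-\beta}$ on $(\sigma,1)$-instances and rate $n^{-\gamma}$ on $(\sigma,q)$-instances, then $\beta+q\gamma\le1$.*

The algorithm of [LMZ26], run for about $\sqrt n$ iterations, has error $\tilde O(n^{-1/(2q)})$ for all $q$ simultaneously. Letting $\beta\to1/2$ in Theorem 3.3 shows that no learner can match this guarantee at $q=1$ and improve its exponent at another $q$.

Our learners need neither $\sigma$ nor a lower bound on $D^\star(h^\star)$. All our hard instances have $D^\star(h^\star)\ge1/2$.

## 4 Proofs of Main Results

**Outline of this section.** Sections 4.1 and 4.2 prove the lower and upper bounds that involve trees. Section 4.3 handles the remaining regimes and assembles the theorems.

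### 4.1 Lower Bounds

**A staged construction.** Fix a learner and a point $x_0$. Start with $P_0=D_0=\delta_{x_0}$ and $w_1=(1-\sigma)/4$.

At stage $j$ we choose a finite nonempty set $W_j$ of new points and an integer $n_j\ge2|W_j|/w_j$. Let $\nu_j$ be uniform on $W_j$. For $B\subseteq W_j$, put
$$D_j=D_{j-1}+w_j(\nu_j-\delta_{x_0}),\qquad P^B=P_{j-1}+\frac1{n_j}\sum_{z\in B}(\delta_z-\delta_{x_0}).$$
The learner *mislabels* $z\in W_j$ if $\mathbb 1\{z\in\hat H_{n_j}\}\ne\mathbb 1\{z\in B\}$. Call $z$ *hard for $B$* if this has probability at least $1/32$ on samples from $(P^B,D_j)$.

Choose $B_j$ with at least $|W_j|/2$ hard points. Set $P_j=P^{B_j}$ and $w_{j+1}=1/(256n_j)$.

We have $n_j\ge8$ and $w_{j+1}\le w_j/512$. So all these distributions keep mass at least $(1+\sigma)/2$ at $x_0$, and $(P_j,D_j)$ converges to a pair $(P,D)$.

**Lemma 4.1.**

1. *A suitable $B_j$ exists.*
2. *On $n_j$ samples from $(P,D)$, each point hard for $B_j$ is mislabeled with probability at least $1/64$.*
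3. *Let $N=\sum_jN_j$, where $N_j$ is a measure on $W_j\setminus B_j$ with $N_j(S)\le\frac{w_j}2\nu_j(S)^{1/q}$ for all $S$. Then $D^\star=(1-N(X))P+N$ is $(\sigma,q)$-smooth with respect to $D$. In particular, $P$ is $(\sigma,1)$-smooth.*

*Proof.* (1) For $z\notin B$ we have $P^{B\cup\{z\}}\ge(1-2/n_j)P^B$ as measures, and $(1-2/n_j)^{n_j}\ge1/16$. So either $z$ is accepted with probability at least $1/2$ under $P^B$, or it is rejected with probability at least $1/32$ under $P^{B\cup\{z\}}$. Thus each $z$ is hard for at least half of all sets $B$. Average over $B$.

(2) The two laws of the sample differ in total variation by at most $2n_j\sum_{i>j}w_i\le4n_jw_{j+1}=1/64$.

(3) If $x_0\in S$, then $D(S)^{1/q}\ge\sigma$, which suffices. Otherwise, use $P(S\cap W_j)\le\frac{w_j}2\nu_j(S)$ and concavity:
$$D^\star(S)\le\sum_jw_j\nu_j(S)^{1/q}\le\Big(\sum_jw_j\nu_j(S)\Big)^{1/q}=D(S)^{1/q}.\qquad\square$$

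To rule out a rate $R$, it suffices to find one instance and a constant $c_0>0$ with
$$\mathrm{err}_{n_j}\ge c_0\,j\,R(n_j/j)\quad\text{for infinitely many }j.\tag{1}$$

**Lemma 4.2 (Lower Bound Along a Tree).** *Fix a tree and rates $R_1,R_2$. Suppose that for every node and every $L>0$ there are a descendant $u$ and positive integers $k$ and $v\le m$ with*
$$d_k(\mathcal A_u)\ge v,\qquad v/m\ge LR_1(m),\qquad k^{-1/q}\ge LR_2(m).$$
*Then no learner has both rate $R_1$ on $(\sigma,1)$-instances and rate $R_2$ on $(\sigma,q)$-instances.*

*Proof.* Descend until some point has been labeled positive, and call it $x_0$.

At stage $j$, let $\ell=\lceil2/w_j\rceil\ge j$. Apply the hypothesis to the current node with $L=j\ell$, and descend to $u$. Let $W_j\subseteq Z_u$ be a set of $v$ points shattered by $(\mathcal A_u)_{\cap k}$, and let $n_j=\ell m$. Each point of $W_j$ takes both labels among the children of $u$. It was therefore not labeled earlier on the path, so it is new.

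Write $B_j=W_j\cap A_1\cap\dots\cap A_k$ with $A_i\in\mathcal A_u$. There are two cases.

*Case A: at least $v/4$ hard points lie in $B_j$.* Move to the child $A_1$ and set $N_j=0$.

*Case B: otherwise.* At least $v/4$ hard points lie outside $B_j$. So some $A_i$ excludes a set $G$ of at least $v/(4k)$ of them. Move to the child $A_i$, and let $N_j$ spread mass $w_jk^{-1/q}/8$ uniformly on $G$. Then
$$N_j(S)\le\frac{w_jk^{-1/q}}8\Big(\frac{|S\cap G|}{|G|}\Big)^{1/q}\le\frac{w_jk^{-1/q}}8\big(4k\,\nu_j(S)\big)^{1/q}\le\frac{w_j}2\nu_j(S)^{1/q}.$$

Let $h^\star$ be the set of points labeled positive along the resulting branch. It carries $P$ and has $N$-mass zero. Every finite part of the branch is realized by $\mathcal H$, and all our measures live on the branch. Hence the two instances below are realizable.

If Case A occurs infinitely often, take $D^\star=P$. At those stages,
$$\mathrm{err}_{n_j}\ge\frac1{64}\cdot\frac v{4\ell m}\ge\frac{jR_1(m)}{256}.$$
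Otherwise take $D^\star=(1-N(X))P+N$. At each stage in Case B,
$$\mathrm{err}_{n_j}\ge\frac{w_jk^{-1/q}}{512}\ge\frac{jR_2(m)}{256}.$$
Since $m\le n_j/j$, we obtain (1) for $R_1$ or for $R_2$. $\square$

Call a tree *$\phi$-rich* if there is $c>0$ such that, for every node and all sufficiently large $k$, some descendant $u$ has $d_k(\mathcal A_u)\ge ck\phi(k)$.

A star tree is $1$-rich with $c=1$. Indeed, if some $\mathcal A_{\cap k'}$ shatters $k$ points, then so does $\mathcal A_{\cap k}$, by using one member for each excluded point.

**Corollary 4.3.**

1. *A VCL tree rules out every rate.*
2. *A tree of width $k\phi(k)$ rules out $R_\phi$.*
3. *A $\phi$-rich tree rules out every $R$ with $\liminf R(n)/R_\phi(n)=0$.*

*Proof.* Apply Lemma 4.2 with $R_1=R_2$.

(1) Take $k=1$ and $v=m$ large.

(2) Take a node at a large level $t$, and $k$ with $d_k(\mathcal A_u)>tk\phi(k)$. Put $v=\lceil tk\phi(k)\rceil$ and $m=\lceil vk^{1/q}\rceil$, so that $v/m\ge k^{-1/q}/2$.

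For large $t$ we have $m\le4\phi(1)tk^3\le\max\{t,k\}^8$. Hence $\phi(m)\le C_\phi^3\phi(t)\phi(k)$, and
$$\big(k^{1/q}R_\phi(m)\big)^{q+1}=\frac{k^{1+1/q}\phi(m)}m\le\frac{C_\phi^3\,\phi(t)}t\longrightarrow0 .$$

(3) Choose $m$ large with $R(m)/\varepsilon$ as small as needed, where $\varepsilon=R_\phi(m)$. Put $k=\lceil\varepsilon^{-q}\rceil$. Then $k^{-1/q}\ge\varepsilon/2$. Also $k\ge m^{1/4}$, so $\phi(m)\le C_\phi^2\phi(k)$.

Some descendant therefore has $d_k(\mathcal A_u)\ge c'\varepsilon^{-q}\phi(m)=c'\varepsilon m$, for a constant $c'\in(0,1]$. Take $v=\lceil c'\varepsilon m\rceil$. $\square$

*Proof of Theorem 3.3.* Suppose $\beta+q\gamma>1$. Pick $a\in(0,1)$ with $1-\beta<a<q\gamma$. Apply Lemma 4.2 with $v=k=\lceil m^a\rceil$ and $m$ large. $\square$

### 4.2 Upper Bounds

By smoothness and Jensen's inequality,
$$\mathrm{err}_n\le\mathbb E\,P(X\setminus\hat H_n)+\sigma^{-1}\big(\mathbb E\,D(\hat H_n\setminus h^\star)\big)^{1/q}.\tag{2}$$

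An independent sequence gives trees of every width. To see this, index the sequence as $(h_M)$ by the finite sets $M\subseteq\mathbb N$. Choose $x_i$ lying in exactly those $h_M$ with $i\in M$. Every finite subset of $\{x_i\}$ is then shattered.

So throughout this subsection $\mathcal H$ has no independent sequence. We may then assume
$$\inf_{h\in\mathcal H}D(h\triangle h^\star)=0.\tag{3}$$
Indeed, take $h_i\to h^\star$ in $L_1(D^\star)$. By Fact 2.2, $\mathcal H$ is totally bounded in $L_1(D)$, so a subsequence converges in $L_1(D)$. By smoothness, its limit equals $h^\star$ up to a $D^\star$-null set. Replace $h^\star$ by this limit.

#### Step A (A randomized Pessimistic-ERM)

Let $z=(S,U,x)$ consist of $n$ positive samples, $n$ reference samples, and a test point. Index these by $I$, $J$, and $*$.

Suppose we are given a family $F=F(z)$ of index sets and a positive integer $k=k(z)$, both universally measurable in $z$. We require that $F$ contain the full index set. We also require that permuting $z$ permutes $F$ accordingly and leaves $k$ unchanged.

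For index sets $T$ and $K$, define a distribution $\Gamma(T,K)$ as follows. Draw a tuple $(E_1,\dots,E_k)$ of members of $F$ that all contain $T$, with probability proportional to
$$2^{-|K\cap E_1\cap\dots\cap E_k|}.$$
Then $\Gamma(T,K)$ is the law of $E=E_1\cap\dots\cap E_k$.

Let $T$ be the set formed by $n$ independent uniform draws from $I$, and let $E\sim\Gamma(T,J\cup\{*\})$. Define
$$r=\Pr[*\notin E\mid z],\qquad\rho=r^2 .$$
We call $\rho$ the *rejection score* of $x$.

**Lemma 4.4.** *Let $S\sim P^n$, $U\sim D^n$, and $x$ be independent.*

1. *If $x\sim P$, then $\mathbb E\rho=O(\mathbb E\,d_k(F)/n)$.*
2. *If $x\sim D$ and the pattern $E^\star$ of $h^\star$ on $z$ lies in $F$ almost surely, then*
$$\mathbb E\big[\mathbb 1\{x\notin h^\star\}(1-\rho)\big]\le2\,\mathbb E\Big[\frac1k+\frac{\log_2|F|}{n}\Big].$$

*Proof.* (1) Fix $z$. Let $T'$ be formed by $n$ uniform draws from $I\cup\{*\}$. Let $p_i=\Pr[i\notin E']$ for $E'\sim\Gamma(T',J)$.

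The set $E'$ is the output of a randomized ERM for $F_{\cap k}$, with the full index set as target. So Fact 2.4 gives
$$\frac1{n+1}\sum_{i\in I\cup\{*\}}p_i^2=O(d_k(F)/n).$$

Adding $*$ to $K$ doubles the relative weight of the tuples that exclude $*$, so it at most doubles their probability. Moreover, $T'$ avoids $*$ with probability at least $1/e$, and conditioned on this it has the law of $T$. Hence $r\le2e\,p_*$. The entries of $z$ indexed by $I\cup\{*\}$ are exchangeable, so taking expectations proves the claim.

(2) Fix $z$ and $T$, and put $K=J\cup\{*\}$. Note that $E^\star\supseteq T$. Given $E_1,\dots,E_{k-1}$, define
$$g(A)=|(K\cap E_1\cap\dots\cap E_{k-1})\setminus A|.$$
The conditional law of $E_k$ is proportional to $2^{g(A)}$. Writing $\mathrm{Ent}$ for its entropy in bits,
$$\mathbb E[g(E_k)\mid E_1,\dots,E_{k-1}]=\log_2\sum_{A\in F,\,A\supseteq T}2^{g(A)}-\mathrm{Ent}\ \ge\ g(E^\star)-\log_2|F|.$$

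The quantity $g(E_k)$ counts the indices of $K$ excluded by $E_k$ alone. By symmetry of the tuple, $\mathbb E\,g(E_k)\le(n+1)/k$. Therefore
$$\mathbb E\,|(K\cap E)\setminus E^\star|\le\mathbb E\,g(E^\star)\le(n+1)/k+\log_2|F|.$$

Now average over $z$ and $T$. The entries indexed by $K$ are exchangeable, so dividing by $n+1$ bounds $\Pr[*\in E\setminus E^\star]=\mathbb E[\mathbb 1\{x\notin h^\star\}(1-r)]$. Finally, $1-\rho\le2(1-r)$. $\square$

#### Step B (From a game to small families)

Suppose $\mathcal H$ has no tree of width $\Psi$. Consider the following game. In round $t$:

- The adversary plays a tuple $z\in X^m$, for any $m$, and a family $\mathcal A\subseteq2^{[m]}$. The family must be *legal*: $d_k(\mathcal A)>t\Psi(k)$ for some $k$.
- The responder answers with a set $A\in\mathcal A$.

The responder wins once no $h\in\mathcal H$ has all the patterns answered so far. This event is Borel, since it can be checked on $\mathcal H_0$. A winning strategy for the adversary would give a tree of width $\Psi$. So by Fact 2.3 the responder has a universally measurable winning strategy, which we fix.

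A *position* $p$ before round $t$ is a list of $t-1$ legal adversary moves. Its *shape* is the list of pairs $(m,\mathcal A)$, without the points. There are countably many shapes.

Call $p$ *truthful* if each of the strategy's answers is the pattern of $h^\star$. Call it *terminal* if it is truthful and, for every $(m,\mathcal A)$ legal in round $t$, the extension by $(z,\mathcal A)$ is untruthful for $D^m$-almost every $z$.

**Lemma 4.5.** *Some shape, when filled with independent samples from $D$, is terminal with positive probability.*

*Proof.* Suppose not, and draw an infinite sample from $D$. Consider the countably many positions filled from distinct indices of this sample. Almost surely the following three statements hold.

- None of these positions is terminal.
- Each truthful, nonterminal one has a truthful extension using fresh indices. This is because some $(m,\mathcal A)$ succeeds with positive probability, and we have infinitely many independent trials.
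- By (3), every finite pattern of $h^\star$ on the sample is realized by $\mathcal H$.

Starting from the empty position, we obtain an infinite truthful play. The responder never wins it, which is a contradiction. $\square$

For a position $p$ before round $t$ and a tuple $z\in X^m$, define $F_p(z)$ as follows. Start from $2^{[m]}$. For every permutation $\pi$ of $[m]$ and every legal $\mathcal A$, delete $\pi(A)$, where $A$ is the strategy's answer to $(z\circ\pi,\mathcal A)$ after $p$. Finally, add the set $[m]$.

This family has the symmetry required in Step A.

**Lemma 4.6.** *For all $p,z,k$, we have $d_k(F_p(z))\le2t\Psi(k)$. If $p$ is terminal and the entries of $z$ are independent samples from $P$ or $D$, then $F_p(z)$ almost surely contains the pattern of $h^\star$.*

*Proof.* If the family left after the deletions were legal, the answer to it under the identity permutation would have been deleted from it. So that family has $d_k\le t\Psi(k)$ for all $k$. Adding $[m]$ adds at most one $k$-fold intersection, which raises $d_k$ by at most one.

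The second claim follows from the definition of a terminal position and from $P\ll D$. $\square$

#### Step C (Trying all positions)

Enumerate, as $j=1,2,\dots$, all pairs consisting of a shape and a threshold $\theta_j\in\{1/2,1/4,\dots\}$. Let $t_j$ be the round that follows the $j$th shape.

We use a second reference sample of size $n$, which changes only constants. Fill the $j$th shape from disjoint blocks of this sample to get $M_j=\Theta_j(n)$ independent positions. For the empty shape, take $n$ copies.

Each position $p$ will receive a score $\rho_p(x)\in[0,1]$, computed from $S$ and $U$. Let $\bar\rho_j$ be the average of the $M_j$ scores. Output
$$\hat H_n=\{x:\bar\rho_j(x)<\theta_j\text{ for every active }j\}.$$
The active indices, specified below, have $M_j\ge1$, and each fixed $j$ is active for all large $n$.

Taking suprema over positions of the $j$th shape, Markov's inequality gives
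$$\mathbb E\,P(X\setminus\hat H_n)\le\sum_{j\text{ active}}\theta_j^{-1}\sup_p\mathbb E_{S,U,\,x\sim P}\,\rho_p(x).\tag{4}$$

By Lemma 4.5, we can fix an index $j$, depending on the instance, whose shape is terminal with probability at least $4\theta_j$. Except with probability $e^{-\Omega(n)}$, at least $2\theta_jM_j$ of its positions are terminal. In that event, every $x\in\hat H_n$ has average score below $1/2$ over the terminal positions. The positions are independent of $(S,U)$, so for large $n$,
$$\mathbb E\,D(\hat H_n\setminus h^\star)\le2\sup_{p\text{ terminal}}\mathbb E_{S,U,\,x\sim D}\big[\mathbb 1\{x\notin h^\star\}(1-\rho_p(x))\big]+e^{-\Omega(n)}.\tag{5}$$

**Proposition 4.7.**

1. *If $\mathcal H$ has no tree of width $k\phi(k)$, it is learnable at rate $R_\phi$.*
2. *If it has no VCL tree, it is learnable at rate $R_\phi$ for $\phi=1+\ln$.*
3. *If it has no star tree, it is learnable at every rate with $nR(n)\to\infty$.*

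*Proof.* (1) and (2). In both cases $d_k(F_p)=O(t_jk\phi(k))$. This follows from Lemma 4.6, together with Fact 2.1 in case (2). Fact 2.1 also gives $\log_2|F_p|=O(t_j\log(2n))$.

Put $\varepsilon=R_\phi(n)$. Use the score of Step A with $F=F_p$ and
$$k_j=\lfloor2^{-j}\theta_jt_j^{-1}\varepsilon^{-q}\rfloor\le n .$$
Declare $j$ active if $k_j,M_j\ge1$. By Lemma 4.4(1), the right side of (4) is
$$O\Big(\sum_j2^{-j}\varepsilon^{-q}\phi(n)/n\Big)=O(\varepsilon).$$
By Lemma 4.4(2), the right side of (5) is $O(1/k_j+\log n/n)$, with instance-dependent constants. This is $O(\varepsilon^q)$, because $\varepsilon^q\ge n^{-q/(q+1)}$. Now apply (2).

(3) Here we use a simpler score. Set $\rho_p(x)=1$ if $I\in F_p(S,x)$, and $\rho_p(x)=0$ otherwise.

By Lemma 4.6, at most $2t_j$ members of $F_p(S,x)$ omit exactly one index, since their intersections and the full set shatter the omitted indices. By exchangeability, $\mathbb E_{x\sim P}\,\rho_p\le2t_j/(n+1)$.

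Activate indices slowly enough that $\sum_{j\text{ active}}t_j/\theta_j\le nR(n)$. Then (4) is at most $2R(n)$.

If $x\notin h^\star$, the pattern of $h^\star$ on $(S,x)$ is $I$. So terminal positions almost surely give $x$ score 1, and (5) is $e^{-\Omega(n)}$. Apply (2). $\square$

**Proposition 4.8.** *A class with no independent sequence has a consistent learner.*

*Proof.* Let $F(z)$ consist of the patterns of $\mathcal H$ on $z$, together with the full set. Put $\lambda=\log_2(2|F|)/n$.

Apply Fact 2.2 with $\mu=(P+D)/2$, obtaining exceptional sets $X_1,\dots,X_b$. Then $|F|\le1+b\,2^{\max_i|\{a:\,z_a\in X_i\}|}$. The law of large numbers gives $\limsup\mathbb E\lambda\le2\eta$. Since $\eta$ is arbitrary, $\mathbb E\lambda\to0$.

Take $k=\lceil\lambda^{-1/2}\rceil$ and output $\{x:\rho(x)<1/2\}$. We have $d_k(F)\le k\log_2|F|$, and $E^\star\in F$ almost surely by (3). So both bounds of Lemma 4.4 are $O(\mathbb E[\sqrt\lambda+\lambda])\to0$. Apply Markov's inequality and (2). $\square$

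### 4.3 The Remaining Regimes

**Lemma 4.9.** *If $\mathcal H$ has no ladder, it is learnable at rate $e^{-n}$. If it has one, no rate with $\liminf nR(n)=0$ is attainable.*

*Proof.* Suppose there is no ladder. Output the closure $\mathrm{cl}(S)=\bigcap\{h\in\mathcal H_0:h\supseteq S\}$. By realizability, it almost surely has no false-positive mass.

We claim that, for some $m$, the closure of $m$ positive samples has full $P$-mass with probability $\pi>0$. Otherwise, almost surely, every prefix of an infinite positive sample would be followed by a point outside its closure. These points would give a ladder.

Closure is monotone in the sample, so $\mathrm{err}_n\le(1-\pi)^{\lfloor n/m\rfloor}$.

Now take a ladder $(x_j,h_j)$ and a learner with rate $R$, where $\liminf nR(n)=0$. Run the staged construction with $W_j=\{x_j\}$. By the computation in Lemma 4.1(3),
$$\big(D_j,\ (1-w_j/2)P_{j-1}+(w_j/2)\delta_{x_j},\ h_j\big)$$
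is an instance. The learner's error on it tends to zero. So if $n_j$ is large enough, $x_j$ is not hard for $B=\emptyset$, which forces $B_j=\{x_j\}$.

Choose $n_j=jm$, with $m$ large and $mR(m)\le j^{-2}$. For $D^\star=P$ and $h^\star=\{x_0,x_1,\dots\}$, we get $\mathrm{err}_{n_j}\ge1/(64jm)\ge jR(m)/64$. This is (1). $\square$

**Lemma 4.10.** *A class with an independent sequence $(h_i)$ has no consistent learner.*

*Proof.* Enumerate the finite unions of rational intervals in $[0,1]$ as $(C_i)$. The Borel relation "$x\in h_i\iff\omega\in C_i$ for all $i$" has a solution $x$ for each $\omega\in[0,1]$. By the Jankov–von Neumann selection theorem, it has a universally measurable solution $x=\xi(\omega)$. Let $D$ be the image of Lebesgue measure under $\xi$.

The set
$$\mathcal K=\Big\{f\in L_2[0,1]:0\le f\le1/\sigma,\ \int f=1\Big\}$$
is compact and metrizable in the weak topology. For $f\in\mathcal K$, let $D^\star$ be the image under $\xi$ of the density proportional to $f+\mathbb 1\{f=0\}$. Choose $C_{i_m}\to\{f>0\}$ almost everywhere, and put $h^\star=\liminf_mh_{i_m}$. This is a $(\sigma,1)$-instance whose positive distribution is the image of $f$.

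Since $D\ll D^\star$, a consistent learner would satisfy
$$a_n(f):=\mathbb E\,D(\hat H_n)\longrightarrow a(f):=\mathrm{Leb}\{f>0\}.$$
Each $a_n(f)$ is the integral of a fixed bounded function against $f^{\otimes n}$. Approximating that function in $L_1$ by finite sums of products shows that $a_n$ is weakly continuous on $\mathcal K$. By Baire's theorem, the pointwise limit $a$ has a point of continuity.

However, $\{a=1\}$ is dense, as one sees by mixing $f$ with a little of the uniform density. The set $\{a=\sigma\}$ is also dense: on each cell of a fine partition, replace $f$ by $1/\sigma$ times the indicator of a subinterval, keeping the same integral. So $a$ is nowhere continuous, a contradiction. $\square$

*Proof of Theorems 3.1 and 3.2.* Theorem 3.2 is Corollary 4.3(2) together with Proposition 4.7(1).

An independent sequence gives a VCL tree, and a VCL tree is a star tree. A star tree gives a ladder: at each node, pick a point that takes both labels and move to a child that labels it positive. So the five cases of Theorem 3.1 are exclusive and exhaustive.

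The upper bounds are Lemma 4.9 and Propositions 4.7 and 4.8. The lower bounds are Lemma 4.9, Corollary 4.3(3) with $\phi\equiv1$, Corollary 4.3(1), and Lemma 4.10. $\square$

## 5 Applications to Specific Classes

Every node of a tree has $d_k(\mathcal A_u)\le d_k(\mathcal H)$. So Theorem 3.2 and Corollary 4.3(3) give the following test:
$$\text{if }d_k(\mathcal H)=O(k\phi(k))\text{ and }\mathcal H\text{ has a }\phi\text{-rich tree, then }R_\phi\text{ is optimal.}\tag{6}$$
In the trees below, every infinite branch is realized by a member of $\mathcal H$. The resulting lower bounds therefore hold even if one requires $h^\star\in\mathcal H$, as [LMZ26] do.

### 5.1 A Continuum of Optimal Rates

**Theorem 5.1.** *For every gauge $\phi(n)=O(\log n)$, there is a class of VC dimension at most three on a countable domain whose optimal rate is $R_\phi$, for all $\sigma\in(0,1)$ and $q\ge1$.*

Define
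$$s(V)=\max\big\{3,\ \lfloor\min\{\phi(V),\tfrac14\log_9V\}\rfloor\big\}.$$
This function is nondecreasing, and $s(V)=\Theta(\phi(V))$.

**Lemma 5.2.** *For all large $V$, there is a family $\mathcal G_V\subseteq2^{[V]}$ of VC dimension at most three with the following properties.*

1. *Unions of $\lfloor V/s(V)\rfloor$ members shatter at least $V/12$ points.*
2. *If unions of $\kappa$ members shatter $W$, then $|W|\le C\kappa\phi(\kappa)$, where $C$ depends only on $\phi$.*

*Proof.* Write $s=s(V)$, so that $9^s\le V^{1/4}$. Let $\mathcal G_V$ consist of $\emptyset$ and $M=9^sV$ independent uniform $s$-subsets of $[V]$. With probability $1-o(1)$, both of the following hold.

- (i) Every set of size at least $V/8$ contains a nonempty member.
- (ii) For every $W$ with $1\le|W|\le\sqrt V$, fewer than $|W|$ members meet $W$ in three or more points.

Indeed, (i) fails with probability at most $2^V(1-9^{-s})^M\le(2/e)^V$. The probability that (ii) fails is at most
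$$\sum_{1\le w\le\sqrt V}\binom Vw\binom Mw\Big(\frac{sw}V\Big)^{3w}\le\sum_{w\ge1}\big(e^2s^3V^{-1/4}\big)^w=o(1).$$

Fix a family satisfying both. Shattering four points would need five traces of size at least three. So (ii) bounds the VC dimension by three.

(1) By (i) and greedy packing, every subset of $[V]$ is within Hamming distance $V/8$ of a union of at most $V/s$ disjoint members. The number of such unions is therefore at least
$$2^V\Big/\binom V{\le V/8}\ge2^{0.45V}>2^{0.42V}\ge\binom V{\le V/12}.$$
Apply Sauer's lemma.

(2) First let $|W|\le\sqrt V$. A uniformly random $B\subseteq W$ is a union of $\kappa$ traces, each contained in $B$. Traces of size at most two contribute at most $2\kappa$ points. A trace of size $i\ge3$ lies in $B$ with probability $2^{-i}$, and $i2^{-i}\le3/8$. Taking expectations and using (ii),
$$|W|/2\le2\kappa+3|W|/8 .$$
Hence $|W|\le16\kappa$.

Now let $|W|>\sqrt V$. Since $|W|\le s\kappa$, we have $\kappa\ge V^{1/4}$. So $s\le3\phi(V)\le3C_\phi^2\phi(\kappa)$, and the claim follows. $\square$

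*Proof of Theorem 5.1.* Fix a large $t_0$. Build a tree in which each node $u$ at level $t$ carries its own fresh copy $(Z_u,\mathcal G_u)$ of $([V],\mathcal G_V)$, where $V=2^{t+t_0}$. The node has one child for each member of $\mathcal G_u$. Let $X$ be the disjoint union of the sets $Z_u$.

Each infinite branch defines a *negative set*, the union of the members chosen along it. Let $\mathcal H$ consist of the complements of these negative sets. With $\mathcal A_u=\{Z_u\setminus G:G\in\mathcal G_u\}$, this is a tree for $\mathcal H$.

*The tree is $\phi$-rich.* For large $k$, let $V$ be the largest power of two with $V\le ks(V)$. Then $2V>ks(2V)\ge ks(k)$. By Lemma 5.2(1), all nodes of size $V$ have $d_k(\mathcal A_u)\ge V/12\ge ks(k)/24$. Their level tends to infinity with $k$.

*Bounding $d_k(\mathcal H)$.* Suppose $k$-fold unions of negative sets shatter $W$. We claim that each negative set meets $W$ within a single node.

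If not, it contains points $x,y\in W$ with $y$ at a higher node than $x$. Every branch through the node of $x$ makes the same choice at the node of $y$. So every negative set containing $x$ also contains $y$. Then $\{x\}$ is not a trace, which is a contradiction.

For each node $u$ with $W_u=W\cap Z_u\ne\emptyset$, let $\kappa_u$ be least such that $\kappa_u$-fold unions from $\mathcal G_u$ shatter $W_u$. Choose a nonempty subset of $W_u$ that needs $\kappa_u$ members. By the claim, the union of these subsets needs at least $\sum_u\kappa_u$ negative sets. Thus $\sum_u\kappa_u\le k$, and Lemma 5.2(2) gives
$$|W|\le\sum_uC\kappa_u\phi(\kappa_u)\le Ck\phi(k).$$

For $k=1$, the set $W$ lies in one node, so $\mathrm{VC}(\mathcal H)\le3$. Now apply (6). $\square$

### 5.2 Halfspaces

**Theorem 5.3.** *The optimal rate for closed halfspaces in $\mathbb R^d$ is $1/n$ if $d=1$, $n^{-1/(q+1)}$ if $d\in\{2,3\}$, and $(\log n/n)^{1/(q+1)}$ if $d\ge4$.*

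*Proof.* For $d=1$, output the convex hull of the positive samples. It has no false-positive mass, and its expected false-negative mass is at most $2/(n+1)$. The points $x_j=j$ form a ladder, so Lemma 4.9 gives optimality.

Let $d\ge2$. By Fact 2.5 and (6), it suffices to build a tree whose nodes at level $k$ have $d_k(\mathcal A_u)\ge d_k(\mathcal H)-1$.

*A configuration of upper halfspaces.* Take a largest set $W$ shattered by $\mathcal H_{\cap k}$. Each point of $W$ is separated from the others by a halfspace. So after an affine change of coordinates, $0\in W$ and $x_d>0$ on $W\setminus\{0\}$.

For each subset of $W$ containing $0$, fix $k$ halfspaces that cut it out. Enlarge them slightly so that no point of $W$ lies on a boundary. Each then has the form $\{\langle b,x\rangle\le1\}$. The map
$$x\mapsto y=(x_1/x_d,\dots,x_{d-1}/x_d,\,1/x_d)$$
turns them into *upper* halfspaces $\{y_d\ge f(y')\}$, where $y'=(y_1,\dots,y_{d-1})$ and $f$ is affine.

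We obtain finitely many upper halfspaces whose $k$-fold intersections shatter $|W|-1$ points, none of which lies on a boundary.

*Nesting the configurations.* Each node will hold a closed ball of affine functions, starting with any ball at the root. Consider a node at level $k$ whose ball has center $f_0$. Transform the configuration above by
$$(y',y_d)\mapsto(y',\,f_0(y')+\delta y_d),\qquad f\mapsto f_0+\delta f .$$
This preserves all labels. For small $\delta>0$, all the transformed functions lie in the interior of the ball.

Let $Z_u$ be the transformed points and $\mathcal A_u$ the resulting traces. Give each child a small closed ball, inside its parent's ball, on which its trace is constant. The nested balls along any branch have a common point, and the corresponding halfspace realizes the branch. $\square$

### 5.3 The Boundary of the Near-Linear Regime

**Proposition 5.4.** *Complements of bounded closed intervals in $\mathbb R$ fall in case 2 of Theorem 3.1, but are not learnable at rate $1/n$.*

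*Proof.* The points $x_j=j$ form a ladder. Once a point is labeled negative, all remaining intervals contain it, so their unions are intervals and $d_k\le2$. Hence there is no star tree.

Run the staged construction with $x_0=0$. Maintain a nondegenerate closed interval $J_i\subset(i,i+1)$ for each $i\ge1$. Let $(b_j)$ list every positive integer infinitely often.

At stage $j$, let $W_j$ consist of the midpoints of $J_1,\dots,J_{b_j}$, and let $n_j=\lceil2jb_j/w_j\rceil$. Afterwards, replace each of these intervals by its right third if its midpoint is in $B_j$, and by its left third otherwise.

Let $a_i$ be the limit of $J_i$, and put $h_i=\mathbb R\setminus[a_i,i+1]$. Each $h_i$ carries $P$. It excludes every midpoint of $J_i$ that was left out of the corresponding $B_j$.

Suppose first that all hard points lie in $B_j$ at stages with unbounded $b_j$. Then $D^\star=P$ has $\mathrm{err}_{n_j}\ge b_j/(128n_j)$ at those stages.

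Otherwise, for some $b$, every stage with $b_j=b$ has a hard point outside $B_j$. For some $i\le b$, this point is the midpoint of $J_i$ infinitely often. Take $h^\star=h_i$, and let $N_j$ be the restriction of $\frac{w_j}2\nu_j$ to the complement of $h_i$. At those stages, $\mathrm{err}_{n_j}\ge w_j/(128b_j)\ge j/(64n_j)$.

In both cases $n\cdot\mathrm{err}_n$ is unbounded. $\square$

## References

- [AHKKV24] I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, G. Velegkas. Universal rates for regression: separations between cut-off and absolute loss. COLT 2024.
- [AHLZ24] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? COLT 2024.
- [BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. J. ACM, 1989.
- [BHMHY21] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff. A theory of universal learning. STOC 2021; arXiv:2011.04483.
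- [BMMZ26] S. Ben-David, F. Mansouri, A. Mehrotra, M. Zampetakis. Surprises in proper positive-only learning. arXiv:2606.28309.
- [CMK19] M. Csikós, N. Mustafa, A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. JMLR, 2019; arXiv:1807.07924.
- [DG95] D. Dobkin, D. Gunopulos. Concept learning with geometric hypotheses. COLT 1995.
- [DIKM26] I. Diakonikolas, G. Iakovidis, D. Kane, M. Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264.
- [DP94] A. Dembo, Y. Peres. A topological criterion for hypothesis testing. Ann. Statist., 1994.
- [EA07] D. Eisenstat, D. Angluin. The VC dimension of k-fold union. Inf. Process. Lett., 2007.
- [GKKM20] S. Goldwasser, A. T. Kalai, Y. T. Kalai, O. Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. NeurIPS 2020.
- [HKMV24] S. Hanneke, A. Karbasi, S. Moran, G. Velegkas. Universal rates for active learning. NeurIPS 2024.
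- [HM26] S. Hanneke, S. Moran. A theory of universal agnostic learning. arXiv:2601.20961.
- [Kiv95] J. Kivinen. Learning reliably and with one-sided error. Math. Systems Theory, 1995.
- [LMZ26] J. H. Lee, A. Mehrotra, M. Zampetakis. Smoothed analysis of learning from positive samples. STOC 2026; arXiv:2504.10428.
- [MB25] F. Mansouri, S. Ben-David. Learning from positive and unlabeled examples: finite size sample bounds. arXiv:2507.07354.
- [MSW91] T. Motoki, T. Shinohara, K. Wright. The correct definition of finite elasticity. COLT 1991.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [Nat87] B. K. Natarajan. On learning Boolean functions. STOC 1987.
- [vH13] R. van Handel. The universal Glivenko–Cantelli property. Probab. Theory Related Fields, 2013.
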